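# Solving Two-Player Games when Progress Assumptions May Fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmuck, Thejaswini, Sağlam and Nayak showed that several kinds of progress assumptions, most prominently live edges, can be added to reachability and parity games without changing their complexity class. Their assumptions are conjunctions: every listed edge or group must behave as promised. This paper determines how far that requirement can be relaxed.

If one live edge may fail, and the controller is not told which, then reachability games remain in PTIME but parity games become coNP-complete. The same holds when sets of live edges are combined by any fixed non-constant monotone Boolean function other than a conjunction. If this function has $K$ prime implicants and the priorities lie in $[0;2h]$, we decide the winner in time $(K+\varepsilon)^h\cdot\mathrm{poly}$ for every $\varepsilon>0$. The base $K$ is optimal unless satisfiability of general circuits can be decided exponentially faster than by exhaustive search. Under a disjunction of two live-edge assumptions, winning a reachability game can require exponential memory. For live groups, one failure raises the complexity from NP-complete to PSPACE-complete.

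**Keywords:** Synthesis · Augmented Games · Progress Assumptions · Fault Tolerance · Lower Bounds

## 1 Introduction

A logical controller for a cyber-physical system relies on promises made by the layers below it. A warehouse robot, for example, is planned on the understanding that repeated grasps eventually succeed and that a door eventually opens if it is asked often enough. Grippers and doors do break, and a standard design requirement is that no single broken part may defeat the controller. Such a fault cannot be diagnosed at run time, because after finitely many attempts a broken door looks the same as a slow one.

Promises of this kind are modelled by *augmented games* $(G,\Phi,\psi)$, in which the controller must enforce $\psi\Rightarrow\Phi$ on a game graph $G$. A typical assumption $\psi$ lists *live edges*, each of which the environment must take infinitely often if its source is visited infinitely often. Schmuck, Thejaswini, Sağlam and Nayak [17] asked which classes of assumptions keep reachability games in polynomial time (PTIME) and parity games in quasi-polynomial time (QP). They identified four such classes and proved that a fifth, live groups, is NP-complete for both objectives. In particular, they showed that conjunctions and disjunctions of live edges in CNF are harmless when the edges share a source.

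All five classes require every promise to be kept. We study what happens when the controller may rely only on a monotone combination of the promises, such as "all but one" or "those of the first actuator or those of the second". Table 1 summarizes the answer.

| Assumption type | Reachability [17] | Parity [17] | Reachability with failures | Parity with failures |
|---|---|---|---|---|
| live edges (Thm. 1) | PTIME | QP | PTIME | **coNP-complete** |
| singleton-source live groups (Thm. 1) | PTIME | QP | PTIME | **coNP-complete** |
| live groups (Thm. 5) | NP-complete | NP-complete | **PSPACE-complete** | **PSPACE-complete** |
| co-live edges (Prop. 1) | PTIME | QP | PTIME | QP |
| persistent live groups (Prop. 1) | PTIME | QP | PTIME | QP |

*Table 1. The last two columns hold for every fixed number $f\ge1$ of failures, and for every fixed non-constant monotone connective other than a conjunction.*

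In [17], reachability and parity games are always tractable together or hard together. A single failure separates them. We also determine the cost of failures. With $h$ odd priorities, it is essentially a factor $K^h$ for a connective with $K$ prime implicants, and $|\mathfrak G|^{fh}$ for $f$ failures in a game $\mathfrak G$ (Thm. 3). Lowering the base $K$, or the exponent below $fh$, would give an exponential speed-up for circuit satisfiability (Thm. 2). Without any hypothesis, we show that controllers for reachability go from memoryless to exponentially large under a disjunction of two assumptions (Thm. 4).

Games with reliable live edges are treated in [1,3,10,17]. For unreliable live edges, the best earlier bounds we know come from general Emerson–Lei games. They are membership in PSPACE [11] and a running time that is factorial in the number of colours [9], which here grows with the number of live edges. Counting violated liveness assumptions goes back to Bloem et al. [2], who consider Büchi assumptions. Multiple-environment MDPs [16] are a probabilistic relative in which the unknown environment is fixed before the play starts.

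Our lower bounds adapt the clause-and-literal games of Emerson and Jutla [8], of Chatterjee, Henzinger and Piterman [4], and of Hunter and Dawar [11]. The closest hardness result is that of [4] for a conjunction of two parity conditions, whereas we have a single priority function. Our upper bound extends the gadget of [5,10] and uses Zielonka's decomposition [19]. As in [9,14], the universal tree involved is sized by the original graph rather than by a product.

Two recent developments affect how these results should be read. Parity games have been reported to lie in PTIME (see [20]). We do not use this, but it would turn every QP entry of Table 1 into PTIME. The Exponential Time Hypothesis has been reported false (see [13]). We do not assume it, and our reductions start from unrestricted circuits.

## 2 Preliminaries

**Notation.** We write $[a;b]$ for $\{a,\dots,b\}$. Logarithms are binary. Running times refer to deterministic random-access machines.

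**Games.** A game graph $G=(V=V_0\uplus V_1,E)$ has $n$ vertices, each with at least one successor. Player $i$ moves at $V_i$, and $E_i$ is the set of edges leaving $V_i$. Player 0 (she) is the controller and Player 1 (he) is the environment. In the augmented game $\mathfrak G=(G,\Phi,\psi)$, Player 0 wins the infinite plays that satisfy $\psi\Rightarrow\Phi$. All our games are $\omega$-regular and hence determined. *Solving* a game means deciding whether Player 0 wins from a given vertex. A vertex or edge *recurs* in a play if it occurs infinitely often.

**Objectives.** A parity objective is given by $\mathbb P:V\to[0;2h]$, where without loss of generality $1\le h\le n$. It holds if the largest recurring priority is even. A reachability objective $\Diamond T$ reduces to the case $h=1$: redirect each edge leaving a vertex of $T$ to its own fresh sink of priority 2, and give all other vertices priority 1.

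**Progress Assumptions.** We use the classes of [17].

- A *live group* is a nonempty set $H\subseteq E_1$. A play *violates* $H$ if the source of some edge of $H$ recurs but no edge of $H$ recurs. The group is *singleton-source* if all its edges have the same source. A *live edge* is a group with one edge.
- A *co-live edge* is violated if it recurs.
- A *persistent live group* $(\mathtt S,\mathtt C,\mathtt T)$, with $\mathtt T\subseteq\mathtt S\subseteq V$ and $\mathtt C\subseteq E_0$, requires $\Box(\Box(\mathtt S\wedge\psi_{\mathtt C})\Rightarrow\Diamond\mathtt T)$. Here $\psi_{\mathtt C}=\bigwedge_{(u,v)\in\mathtt C}(u\Rightarrow\bigcirc v)$.

A set of such constraints stands for the assumption that none of them is violated.

**Attractors and Traps.** A *subgame* is a set $U\subseteq V$ in which every vertex has a successor. The attractor $\mathrm{attr}^i_U(X)$ consists of the vertices from which Player $i$ can force a visit to $X$ when both players stay in $U$. A set $X\subseteq U$ is an *$i$-trap in $U$* if it is a subgame and no vertex of $X\cap V_i$ has a successor in $U\setminus X$.

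**Separating Automata.** An edge-labelled multigraph is *odd* if the largest label on each cycle is odd. Let
$$\tau(n,h)=\binom{\lceil\log n\rceil+h+2}{h+1}.$$
We use the following known result, with priorities shifted by one.

**Lemma 1 ([6,7,12]).** *In time $(n\,\tau(n,h))^{O(1)}$ one can construct a deterministic safety automaton over $[0;2h]$ with two properties. Every accepted sequence has an odd limit superior. The label sequence of every infinite path in an odd multigraph with at most $n$ vertices is accepted.*

The binomial theorem gives, for every $\eta>0$,
$$\tau(n,h)\le(1+\eta)^{h+1}(1+1/\eta)^{\lceil\log n\rceil+1}.\tag{1}$$

## 3 Problem Statement

**Definition 1.** A *connective* is a monotone function $\beta:\{0,1\}^k\to\{0,1\}$ with $\beta(1,\dots,1)=1$. It combines assumptions $\psi_1,\dots,\psi_k$, called *components*, into the assumption $\psi=\beta(\psi_1,\dots,\psi_k)$.

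A set $X\subseteq[1;k]$ is *tolerated* if $\beta$ is true when exactly the inputs in $X$ are false. A *scenario* is the complement of a maximal tolerated set, that is, a prime implicant of $\beta$. We write $K=K(\beta)$ for the number of scenarios.

A play satisfies $\psi$ exactly when it satisfies all components of some scenario. We have $K=1$ exactly when $\beta$ is a conjunction of some of its inputs. The size $|\mathfrak G|$ counts the graph, the objective and the components, but not $\beta$.

**Definition 2.** In a game *with $f$ failures*, each component is a single constraint, and the tolerated sets are those of size at most $f$. The number $k\ge1$ of components is part of the input, and $K\le k^f$.

**Problem 1.** For which connectives, and for how many failures, do the complexity bounds of [17] survive? What is the cost when they do not?

## 4 Unreliable Strong Transition Fairness Assumptions

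One might hope to solve one ordinary augmented game per scenario and intersect the winning regions. This is unsound, because Player 1 can let the scenario depend on the behaviour of Player 0.

**Example 1.** Player 0 owns a vertex $z$ of priority 0 with successors $y_1$ and $y_2$. Each $y_j$ belongs to Player 1 and has priority $2j-1$. It has a normal edge to $z$ and a live edge $e_j$ to a vertex of priority $2j$, which returns to $z$.

If $e_j$ is known to be reliable, Player 0 wins by always choosing $y_j$. With one unknown failure she loses. Player 1 never takes $e_2$, and he takes $e_1$ exactly when $y_2$ has been visited since the previous visit to $y_1$. If $y_2$ recurs, the largest recurring priority is 3 and only $e_2$ is violated. Otherwise it is 1 and only $e_1$ is violated.

**Theorem 1.** *Let the components consist of live edges, or of singleton-source live groups.*

1. *For every fixed connective, and for every fixed number of failures, reachability games can be solved in PTIME.*
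2. *For a fixed connective, solving parity games is polynomial-time equivalent to solving ordinary parity games if $K=1$, and is coNP-complete if $K\ge2$.*
3. *For every fixed $f\ge1$, solving parity games with $f$ failures is coNP-complete.*

The case $K=1$ is the known one [3,10,17]. We prove the lower bounds in Sec. 4.1 and the upper bounds in Sec. 4.2.

### 4.1 Lower Bounds

In Example 1, Player 1 uses a different scenario for each odd priority. We let these choices encode the input of a circuit.

Say that *Circuit-SAT has an exponential speed-up* if, for some $\delta>0$, satisfiability of Boolean circuits with $N$ inputs and size $s\ge N$ can be decided in time $2^{(1-\delta)N}s^{O(1)}$. We know of no such algorithm, and one would imply $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ [18].

**Theorem 2.** *Let the components consist of live edges, and let $0<\varepsilon<1$.*

1. *Fix a connective with $K\ge2$. Solving parity games is coNP-hard. If it can be done in time $(K-\varepsilon)^h|\mathfrak G|^{O(1)}$, then Circuit-SAT has an exponential speed-up.*
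2. *Fix $f\ge1$. Solving parity games with $f$ failures is coNP-hard. If for some fixed $h\ge1$ it can be done in time $O(|\mathfrak G|^{fh-\varepsilon})$, then Circuit-SAT has an exponential speed-up.*

**Circuit Games.** Let $C$ be a circuit of AND and OR gates of positive fan-in, with output gate $z$. Let its set of inputs be partitioned into *levels* $Y=Y_1\uplus\dots\uplus Y_h$, and let $\kappa:Y\to[1;k]$. Call $S\subseteq Y$ *admissible* if $\kappa(S\cap Y_j)$ is tolerated for every $j$. We identify $S$ with the assignment that makes exactly its elements true.

The vertices of the game $\mathfrak G_C$ are the gates, the inputs and new vertices $t_1,\dots,t_h$. Player 0 owns the AND gates, and Player 1 owns the rest.

- A gate has priority 0 and an edge to each of its arguments.
- An input $y\in Y_j$ has priority $2j-1$, a normal edge to $z$, and a live edge $e_y=(y,t_j)$ in component $\kappa(y)$.
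- The vertex $t_j$ has priority $2j$ and one edge, to $z$.

**Lemma 2.** *Player 1 wins $\mathfrak G_C$ from $z$ if and only if $C$ is true on some admissible set.*

*Proof.* For a given play, let $j$ be the highest level containing a recurring input.

Suppose $C$ is true on the admissible set $S$. At OR gates Player 1 chooses true arguments, so only inputs in $S$ are visited. At an input $y$ he takes $e_y$ exactly when an input of a higher level has been visited since the previous visit to $y$. Then no live edge of level $j$ or higher recurs, so the largest recurring priority is $2j-1$. If an input $y$ of a lower level recurs, then so does $e_y$. The violated components therefore lie in the tolerated set $\kappa(S\cap Y_j)$, and Player 1 wins.

Suppose instead that $C$ is false on all admissible sets. Player 0 maintains an admissible set $S$, initially empty. By choosing false arguments at AND gates, she forces the play from $z$ to an input $y\notin S$. If $S\cup\{y\}$ is admissible, she adds $y$ to $S$. Otherwise she *clears* the level of $y$, removing all its inputs from $S$.

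Level $j$ is cleared infinitely often, since $S\cap Y_j$ cannot grow forever. At a sufficiently late clearing, all inputs in $(S\cap Y_j)\cup\{y\}$ recur. Hence, if $Z$ is the set of recurring inputs of level $j$, then $\kappa(Z)$ is not tolerated. If $t_j$ recurs, the largest recurring priority is $2j$. If it does not, every $e_y$ with $y\in Z$ is violated and the assumption fails. Player 0 wins in both cases. ∎

*Proof of Thm. 2.* Let $C_0$ be a Boolean circuit with $N$ inputs and size $s$. In each part we build a monotone circuit $C$ that is true on an admissible set exactly when $C_0$ is satisfiable. By Lem. 2, Player 0 then wins $\mathfrak G_C$ exactly when $C_0$ is unsatisfiable.

(1) Let $X_0,\dots,X_{K-1}$ be the maximal tolerated sets. They are pairwise incomparable, hence nonempty. Put $h=\lceil N/\log K\rceil$, $Y_j=\{j\}\times[1;k]$ and $\kappa(j,i)=i$. Introduce gates
$$g_{j,a}=\bigwedge_{i\in X_a}(j,i).$$
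By maximality, an admissible set makes $g_{j,a}$ true for at most one $a$ per level. Conversely, every choice of one $a$ per level arises from an admissible set.

Read such a choice as an $h$-digit number in base $K$. A circuit of size $s^{O(1)}$ over the $g_{j,a}$ converts this number to binary and applies $C_0$ to its lowest $N$ bits. Every assignment arises in this way, because $K^h\ge2^N$. Push the negations down to the $g_{j,a}$, replace $\neg g_{j,a}$ by $\bigvee_{a'\ne a}g_{j,a'}$, and add the conjunct $\bigwedge_j\bigvee_a g_{j,a}$. This gives $C$.

The reduction takes polynomial time, which proves hardness. The speed-up follows from
$$(K-\varepsilon)^h\le K\cdot2^{N\log(K-\varepsilon)/\log K}.$$

(2) Give each input its own component, so that a set is admissible when it has at most $f$ inputs per level. Choose $h$ and $b$ with $fhb\ge N$. After padding, split the variables into $fh$ blocks of $b$ variables, in the manner of [15], and assign $f$ blocks to each level. Each block $B$ contributes an input $(B,\alpha)$ for every $\alpha\in\{0,1\}^b$.

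Push the negations of $C_0$ down to the variables. Replace each literal over block $B$ by the disjunction of those $(B,\alpha)$ for which $\alpha$ satisfies it. For each block, add the conjunct $\bigvee_\alpha(B,\alpha)$. The admissible sets satisfying these conjuncts are exactly those that choose one $\alpha$ per block, so the resulting circuit $C$ is as required. The game has $O(s+fhb\,2^b)$ edges.

Taking $b=1$ and $h=\lceil N/f\rceil$ proves hardness. For fixed $h$, take $b=\lceil N/(fh)\rceil$. Then $|\mathfrak G_C|\le2^{N/(fh)}s^{O(1)}$, and the assumed algorithm runs in time $2^{(1-\varepsilon/(fh))N}s^{O(1)}$. If $fh\ge2$, constructing the game also fits within this bound. If $fh=1$, we supply the entries of the game on demand, each in time $s^{O(1)}$. ∎

### 4.2 Upper Bounds

The usual way to prove membership in NP or coNP is to guess a memoryless strategy. Here Player 1 needs memory (Example 1), and so does Player 0 (Thm. 4). We show that Player 1 nevertheless has short certificates, which store one scenario for each vertex and each odd priority.

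**Theorem 3.** *Let the components consist of singleton-source live groups.*

1. *Solving parity games is in coNP, even if $\beta$ is given in the input as a monotone circuit.*
2. *Given the list of the $K$ scenarios, parity games can be solved in time $K^h\,(|\mathfrak G|\,\tau(n,h))^{O(1)}$.*

By (1), the second bound is $(K+\varepsilon)^h|\mathfrak G|^{O(1)}$ for a fixed connective and any fixed $\varepsilon>0$. For fixed $f$ and $h$ it is $O(|\mathfrak G|^{fh+c})$ with an absolute constant $c$. This matches Thm. 2 up to $\varepsilon$ in the base and an additive constant in the exponent.

From now on, we identify a scenario with the set of all groups in its components.

**Definition 3.** The *scenario game* has positions $(v,F_1,\dots,F_h)$, where $v\in V$ and the $F_i$ are scenarios. A round has three steps.

1. Player 1 *bids* a number $q\in[\mathbb P(v);2h]$ that is even or equal to $\mathbb P(v)$.
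2. Player 0 passes or challenges.
   - If she *passes*, the owner of $v$ chooses an edge $(v,w)$, and $p:=q$.
   - A *challenge* is a pair $(i,H)$ such that $2i-1\ge q$ and $H\in F_i$ has source $v$. Player 1 then chooses $(v,w)\in H$, and $p:=2i-1$.
3. Player 1 chooses $r\in[0;h]$ and replaces $F_1,\dots,F_r$ by any scenarios.

The round has priority $\max(p,2r)$, and the game continues at $w$ with the new tuple. Player 1 wins if the largest priority that infinitely many rounds have is odd.

**Definition 4.** A *plan* on $U\subseteq V$ assigns a tuple $\vec F(v)$ to each $v\in U$. It also fixes Player 1's decisions in steps 1 and 2 of the round from $(v,\vec F(v))$, in such a way that every possible next vertex $w$ lies in $U$. In step 3 he switches to $\vec F(w)$, using the least possible $r$.

The *outcome graph* of the plan has vertex set $U$. It has an edge from $v$ to $w$ for each possible outcome of this round, labelled with the priority of the round. The plan is *odd* if this graph is odd.

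**Lemma 3.** *For every vertex $v_0$, the following are equivalent.*

- (i) *Player 1 wins $\mathfrak G$ from $v_0$.*
- (ii) *There is an odd plan on a set containing $v_0$.*
- (iii) *Player 1 wins the scenario game from $(v_0,\vec F)$ for some $\vec F$.*

*Proof sketch [Full proof in App. A].* In a minimal 0-trap won by Player 1, some play that he wins visits every vertex infinitely often. A single scenario can therefore be honoured throughout this trap. Recursing on the priorities turns this observation into a plan. Conversely, Player 1 converts a strategy for the scenario game into one for $\mathfrak G$ by challenging himself. He pays for each challenge $(i,H)$ with an earlier visit to priority $2i-1$. ∎

*Proof of Thm. 3.* (1) A plan has polynomial size. One can check in polynomial time that its tuples consist of scenarios, that its decisions are legal, and that its outcome graph is odd. By Lem. 3, odd plans certify exactly the instances won by Player 1.

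(2) Implement step 3 by first choosing $r$ and forgetting $F_1,\dots,F_r$, and then choosing their replacements. For each $(w,p,r)$, this gives $K^{h-r}$ intermediate vertices with $K^r$ outgoing edges each. The scenario game therefore has size $K^h|\mathfrak G|^{O(1)}$.

Take its product with the automaton of Lem. 1, which reads the priorities of the rounds. Let Player 1 choose the initial tuple and require him to keep the automaton from rejecting. If he wins this safety game, then (iii) holds. If (ii) holds, he wins it by following the plan, whose outcome graph has at most $n$ vertices. Safety games are solvable in linear time, which gives the bound. ∎

*Proof of Thm. 1.* Item 1 is Thm. 3(2) with $h=1$. If $K=1$, the scenario game is a parity game of polynomial size, and ordinary parity games are the special case of empty components. The remaining claims follow from Thm. 2 and Thm. 3(1). ∎

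### 4.3 Memory in Reachability Games

With reliable live edges, Player 0 has a Rabin objective and wins with memoryless strategies [17]. Under a disjunction, the winner of a reachability game is still easy to compute, but the controller may have to be large.

**Theorem 4.** *For every $m\ge1$ there is a reachability game with $4m+1$ vertices, augmented with a disjunction of two sets of live edges, that Player 0 wins but only with at least $2^{m-1}$ memory states.*

*Proof sketch [Full proof in App. B].* The game is a chain of $m$ stages. In each stage Player 0 chooses between two routes, each live in one scenario only. She cannot choose the same route at every visit to a stage, and Player 1 can make her replay the earlier stages for as long as he likes between two visits. Each stage therefore doubles the memory she needs. ∎

## 5 Unreliable Group Transition Fairness Assumptions

Live groups let Player 0 choose a truth assignment [17], and failures let Player 1 choose one (Sec. 4.1). Together they express arbitrary quantifier alternation.

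**Theorem 5.** *Fix a connective with $K\ge2$, or a number $f\ge1$ of failures. Solving reachability or parity games whose components consist of live groups is PSPACE-complete. Hardness holds for groups with at most two edges.*

*Proof sketch [Full proof in App. C].* Given a quantified Boolean formula, Player 0 repeatedly picks a clause and Player 1 picks one of its literals. As in [11], the outermost variable picked infinitely often decides the play. Player 1 needs exactly one of its literals to recur if it is existential, and both if it is universal. We arrange that he violates at most one group when this condition holds, and at least two when it does not. ∎

## 6 A Remark on Co-Live Edges and Persistent Live Groups

The other two tractable classes of [17] withstand failures, by standard counter constructions.

**Proposition 1.** *Fix a connective or a number of failures. Suppose that all components consist of co-live edges, or that all consist of persistent live groups. Then parity games reduce in polynomial time to ordinary parity games with priorities in $[0;2h+2]$. In particular, they are in QP, and reachability games are in PTIME.*

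*Proof.* A conjunction $\bigwedge_\ell\Box\Diamond B_\ell$ over edge sets $B_\ell$ holds exactly when a counter that waits for each $B_\ell$ in turn wraps around infinitely often.

For co-live edges, $\neg\psi$ is such a conjunction. It has one set per scenario, containing all co-live edges of that scenario. Add the counter and emit priority $2h+2$ at each wrap.

A persistent live group is equivalent to $\Box\Diamond(\neg\mathtt S\vee\neg\psi_{\mathtt C}\vee\mathtt T)$, and hence to $\Box\Diamond B$ for an edge set $B$. The assumption $\psi$ has a polynomial-size CNF over the groups. It has one clause for each minimal non-tolerated set and each choice of one group from every component in that set. Each clause again has the form $\Box\Diamond B$. Add the counter and a register holding the largest priority seen since the last wrap. Emit the register at each wrap, and 0 otherwise. ∎

## References

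1. Banerjee, T., Majumdar, R., Mallik, K., Schmuck, A.-K., Soudjani, S.: Fast symbolic algorithms for omega-regular games under strong transition fairness. TheoretiCS 2 (2023)
2. Bloem, R., Chatterjee, K., Greimel, K., Henzinger, T.A., Jobstmann, B.: Robustness in the presence of liveness. CAV (2010)
3. Chatterjee, K., Henzinger, T.A., Jobstmann, B.: Environment assumptions for synthesis. CONCUR (2008)
4. Chatterjee, K., Henzinger, T.A., Piterman, N.: Generalized parity games. FoSSaCS (2007)
5. Chatterjee, K., Jurdziński, M., Henzinger, T.A.: Simple stochastic parity games. CSL (2003)
6. Colcombet, T., Fijalkow, N., Gawrychowski, P., Ohlmann, P.: The theory of universal graphs for infinite duration games. Log. Methods Comput. Sci. 18(3) (2022)
7. Czerwiński, W., Daviaud, L., Fijalkow, N., Jurdziński, M., Lazić, R., Parys, P.: Universal trees grow inside separating automata: quasi-polynomial lower bounds for parity games. SODA (2019)
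8. Emerson, E.A., Jutla, C.S.: The complexity of tree automata and logics of programs. SIAM J. Comput. 29(1) (1999)
9. Hausmann, D., Jurdziński, M., Piterman, N.: Solving Streett and Emerson-Lei games with universal trees. arXiv:2608.16500 (2026)
10. Hausmann, D., Piterman, N., Sağlam, I., Schmuck, A.-K.: Doubly fair parity games. arXiv:2310.13612
11. Hunter, P., Dawar, A.: Complexity bounds for regular games. MFCS (2005)
12. Jurdziński, M., Lazić, R.: Succinct progress measures for solving parity games. LICS (2017)
13. Kundu, M., Panolan, F., Saurabh, S., Xue, J., Zehavi, M.: After ETH: foundations of subexponential parameterized algorithms. arXiv:2612.03668 (2026)
14. Majumdar, R., Sağlam, I., Thejaswini, K.S.: Rabin games and colourful universal trees. TACAS (2024)
15. Pătraşcu, M., Williams, R.: On the possibility of faster SAT algorithms. SODA (2010)
16. Raskin, J.-F., Sankur, O.: Multiple-environment Markov decision processes. FSTTCS (2014)
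17. Schmuck, A.-K., Thejaswini, K.S., Sağlam, I., Nayak, S.P.: Solving two-player games under progress assumptions. VMCAI (2024). arXiv:2310.12767
18. Williams, R.: Improving exhaustive search implies superpolynomial lower bounds. SIAM J. Comput. 42(3) (2013)
19. Zielonka, W.: Infinite games on finitely coloured graphs with applications to automata on infinite trees. Theor. Comput. Sci. 200 (1998)
20. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645 (2026)

## A Proof of Lem. 3

**(i) ⇒ (ii).** For a subgame $U$, let $\mathfrak G[U]$ be the game in which both players must stay in $U$. Plays are still judged by the original condition $\psi\Rightarrow\Phi$, so a group whose edges all leave $U$ can still be violated. Call $U$ *good* if Player 1 wins $\mathfrak G[U]$ from every vertex. The condition is prefix-independent, so the following standard facts hold [19].

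- (T1) The set $U\setminus\mathrm{attr}^i_U(X)$ is an $i$-trap in $U$. An $i$-trap in an $i$-trap in $U$ is itself an $i$-trap in $U$.
- (T2) Player 1's winning region in $\mathfrak G[U]$ is a good 0-trap in $U$.
- (T3) A 1-trap in a good set is good.

A *$j$-plan* on a subgame $U$ is defined like a plan, except that $h$ is replaced by $j$ and Player 0's edges leaving $U$ are ignored. By (T2), an $h$-plan on Player 1's winning region is a plan. It therefore suffices to prove the following.

*Claim. Every good set $U$ with priorities at most $2j$ has an odd $j$-plan.*

We use induction on $j+|U|$. The empty set is trivial, so let $U\ne\emptyset$.

*Finding a scenario.* Let $D$ be inclusion-minimal among the nonempty good 0-traps in $U$. Such traps exist, since $U$ is one. For $x\in D$, put $D_x=D\setminus\mathrm{attr}^0_D(\{x\})$. By (T1), (T2) and minimality, Player 1 wins nowhere in $\mathfrak G[D_x]$. By determinacy, Player 0 wins everywhere there.

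Consider the following strategy of Player 0 in $\mathfrak G[D]$. She cycles through the vertices $x\in D$ as goals. While the play stays in $D_x$, she follows a winning strategy for $\mathfrak G[D_x]$. Once it is in the attractor of $x$, she forces a visit to $x$ and proceeds to the next goal. She wins every play in which the goal changes only finitely often.

Playing this strategy against a winning strategy of Player 1 thus yields a play that he wins and in which all of $D$ recurs. Hence the largest priority in $D$ is odd, so $j\ge1$ and all priorities in $D$ are at most $2j-1$. The play also satisfies some scenario $F$, and therefore
$$\text{every }H\in F\text{ with source in }D\text{ has an edge into }D.\tag{2}$$

*Defining the plan.* Let
$$A=\mathrm{attr}^1_U(D),\qquad O=D\cap\mathbb P^{-1}(2j-1),\qquad B=\mathrm{attr}^1_D(O).$$
By (T1) and (T3), both $U\setminus A$ and $D\setminus B$ are good. Induction gives an odd $j$-plan on $U\setminus A$ and an odd $(j-1)$-plan on $D\setminus B$. We combine them as follows.

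- On $U\setminus A$, keep the given plan.
- On $A\setminus D$, use the tuple $(F,\dots,F)$, bid $2j$, and follow the attractor strategy towards $D$. No challenge is legal.
- On $D\setminus B$, keep the given plan and append $F$ as the $j$-th entry of each tuple.
- On $B\setminus O$, use $(F,\dots,F)$ and bid $2j-2$. After a pass, follow the attractor strategy towards $O$.
- On $O$, use $(F,\dots,F)$ and bid $2j-1$. After a pass, stay in $D$.

Throughout $D$, answer a challenge $(j,H)$ by an edge into $D$, which exists by (2). On $B$, these are the only legal challenges.

*The plan is odd.* All outcomes from $D$ stay in $D$, since $D$ is a 0-trap in $U$. All outcomes from $A\setminus D$ decrease the attractor distance to $D$. So every cycle of the outcome graph lies in $U\setminus A$ or in $D$. In the first case it is a cycle of the given $j$-plan, and its largest label is odd.

Within $D$ the $j$-th entry never changes, so all labels are at most $2j-1$. A cycle containing the label $2j-1$ is as required. A cycle without this label uses no challenge $(j,H)$ and contains no vertex of $O$. It then avoids $B$ altogether, because passes in $B\setminus O$ decrease the attractor distance to $O$. It is therefore a cycle of the given $(j-1)$-plan, with the same labels. This proves the claim.

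**(ii) ⇒ (iii).** Player 1 follows the plan from $(v_0,\vec F(v_0))$. The rounds trace an infinite path in the outcome graph. Its largest recurring label is the largest label of some cycle, and is hence odd.

**(iii) ⇒ (i).** While playing $\mathfrak G$, Player 1 simulates a play of the scenario game that follows his winning strategy and visits the same vertices. He decides himself when Player 0 challenges. For this he keeps a first-in-first-out queue of distinct pairs $(i,H)$, initially empty. A round at $v$ is simulated as follows.

- If $\mathbb P(v)=2i-1$, he appends, for every group $H$, the pair $(i,H)$ unless it is already in the queue.
- After his bid, he removes and plays the first pair in the queue that is a legal challenge. If there is none, Player 0 passes.
- If $v\in V_1$, he takes in $\mathfrak G$ the edge chosen by his strategy. If $v\in V_0$, no challenge is legal, and he copies Player 0's real move into the simulation.

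Let $2j-1$ be the largest priority that infinitely many rounds have. In all sufficiently late rounds,
$$\mathbb P(v)\le q\le p\le2j-1\qquad\text{and}\qquad r<j.$$
In particular, $F_j$ is eventually a constant scenario $F$.

A round of priority $2j-1$ is either a pass at a vertex of priority $2j-1$ or a challenge $(j,H)$. Such a challenge removes a pair that can only be put back at a vertex of priority $2j-1$. So this priority recurs in the real play and no larger one does. The play violates $\Phi$.

Suppose that some $H\in F$, with source $v$, were violated. Then the challenge $(j,H)$ is played only finitely often, so from some point on it stays in the queue forever. It is legal at every late visit to $v$, so each such visit removes a pair ahead of it. There are only finitely many such pairs, but $v$ recurs, which is a contradiction. Hence the play satisfies $F$, and with it $\psi$, and Player 1 wins. ∎

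## B Proof of Thm. 4

**The Game.** The vertices are $u_j,v_j,a_j,b_j$ for $j\in[1;m]$, together with the target $u_{m+1}$, which is a sink. Player 0 owns only the $v_j$, and the play starts at $u_1$. For each $j\in[1;m]$ there are edges
$$e_j=(u_j,v_j),\quad(v_j,a_j),\quad(v_j,b_j),\quad(a_j,u_{j+1}),\quad(b_j,u_{j+1}),$$
and *return edges* from $u_j$, $a_j$ and $b_j$ to $u_1$. The live edges of $\psi_1$ are all $e_j$ and all $(a_j,u_{j+1})$. Those of $\psi_2$ are all $e_j$ and all $(b_j,u_{j+1})$. The assumption is $\psi_1\vee\psi_2$.

Player 0 wins by alternating at each $v_j$. Indeed, $u_1$ recurs in every play that avoids the target. If such a play satisfied $\psi_1$ or $\psi_2$, then by induction every $u_j$ would recur, including the target.

**The Lower Bound.** Fix a winning strategy with a finite set $M$ of memory states. Let $\Gamma$ be the reachable part of its product with the game, with nodes in $V\times M$. A node over $V_0$ has one outgoing edge, and a node over $v\in V_1$ has one for each edge leaving $v$. A closed walk in $\Gamma$ can be reached and then repeated forever. Hence:

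(∗) Every closed walk avoiding the target violates both $\psi_1$ and $\psi_2$ when repeated forever.

For $j\in[1;m]$, let $\Gamma_j$ be $\Gamma$ without the edges over $e_j$. A *$j$-class* is a bottom strongly connected component of $\Gamma_j$ containing a node over $u_1$. Paths of $\Gamma_j$ that start over $u_1$ stay over
$$W_j=\{u_j\}\cup\{u_i,v_i,a_i,b_i\mid i<j\},$$
and they can always be extended to return to a node over $u_1$. So every node over $u_1$ reaches a $j$-class in $\Gamma_j$.

*Claim 1. Every $j$-class $Z$ has nodes over all of $W_j$.*

Let $i<j$ and suppose $Z$ has a node over $u_i$. Then it has nodes over $v_i$, over at least one of $a_i$ and $b_i$, and over $u_{i+1}$. Suppose it has none over $b_i$. Delete from $Z$ the edges over $(a_i,u_{i+1})$, and take a bottom strongly connected component of the rest. This component contains a node over $u_1$, and hence none over $u_{i+1},\dots,u_j$. A closed walk through all its edges violates no live edge except possibly $(a_i,u_{i+1})$. It thus satisfies $\psi_2$, contradicting (∗). The case of $a_i$ is symmetric, and the claim follows by induction on $i$.

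*Claim 2. For $j<m$, every $(j+1)$-class $Z'$ contains two distinct $j$-classes.*

Paths of $\Gamma_j$ from a node of $Z'$ over $u_1$ never use $e_{j+1}$, so they stay in $Z'$. Hence $Z'$ contains a $j$-class $Z$. Start at a node of $Z$ over $u_j$. Follow $e_j$, then the strategy's move, say to $a_j$, then the return edge, and then a path of $\Gamma_j$ to a $j$-class $Z''$. This whole detour stays in $Z'$.

If $Z''=Z$, the detour and a tour of all edges of $Z$ form a closed walk. By Claim 1, the only live edge it violates is $(a_j,u_{j+1})$. This contradicts (∗), so $Z''\ne Z$.

Distinct $j$-classes are disjoint. By induction, every $j$-class has at least $2^{j-1}$ nodes over $u_1$. An $m$-class exists, so $|M|\ge2^{m-1}$. ∎

## C Proof of Thm. 5

**Membership.** After subdividing the edges, $\psi\Rightarrow\Phi$ is a polynomial-size Boolean formula over statements of the form "$v$ recurs". Games with such conditions can be solved in PSPACE [11].

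**The Game.** It suffices to prove hardness for reachability. We first treat $\psi_1\vee\psi_2$ and one failure together. Let $\Theta=Q_mx_m\cdots Q_1x_1\,\varphi$ be a quantified Boolean formula, where $\varphi$ is a nonempty conjunction of nonempty clauses. The literals $x_j$ and $\neg x_j$ have *level* $j$.

The vertices are $z$, the clauses, vertices $y$ and $g_y$ for each literal $y$, vertices $d_0,\dots,d_m$, and two target sinks $t_1,t_2$. Player 0 owns only the initial vertex $z$. There are edges from $z$ to each clause, from each clause to its literals, and from $d_0$ to $z$. For each literal $y$ of level $j$, add

- the edges $(d_j,g_y)$, $(g_y,d_{j-1})$, $(y,t_1)$ and $(y,t_2)$, and
- the edge $(y,d_{j-1})$ if $x_j$ is existential, or $(y,g_{\neg y})$ if $x_j$ is universal.

For $i\in\{1,2\}$, put $H^i_y=\{(y,t_i),(g_y,d_{j-1})\}$. An existential variable $x_j$ contributes the two groups $H^1_{x_j}$ and $H^2_{\neg x_j}$. A universal variable contributes all four of its groups. In the version with $\psi_1\vee\psi_2$, a group with superscript $i$ belongs to $\psi_i$.

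**Violated Groups.** Consider a play that avoids the targets. It violates $H^i_y$ exactly when $y$ recurs and $g_y$ does not. Let $j$ be the highest level with a recurring literal. No group of a higher level is violated. The vertices $d_0,\dots,d_{j-1}$ recur, and $d_j$ does not. If Player 1 alternates between the two successors at each of $d_1,\dots,d_m$, no group of a lower level is violated either.

At level $j$ there are two cases.

- If $x_j$ is existential, one group is violated for each recurring literal.
- If $x_j$ is universal, no group is violated when both literals recur. When only $y$ recurs, $H^1_y$ and $H^2_y$ are violated.

Call the play *consistent* if $x_j$ is existential and exactly one of its literals recurs, or if $x_j$ is universal and both recur. A consistent play in which Player 1 alternates violates at most one group, so he wins it. An inconsistent play violates a group with each superscript, so Player 0 wins it.

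**If $\Theta$ is true.** Fix Skolem functions that give each existential variable a value depending on the universal variables of higher level. Player 1 stores values for the universal variables and derives the others from them. At a clause he chooses a true literal. If its variable is universal, he then flips the stored value. He avoids the targets and alternates as above.

The stored values above level $j$ are eventually constant. If $x_j$ is existential, its value is eventually constant too, so exactly one of its literals recurs. If $x_j$ is universal, its literals are chosen alternately, so both recur. The play is consistent, and Player 1 wins.

**If $\Theta$ is false.** Fix functions that give each universal variable a value depending on the existential variables of higher level, in such a way that $\varphi$ is always false. Player 0 stores values for the existential variables, derives the others, and chooses a false clause. Whenever Player 1 chooses a literal of an existential variable, she flips its stored value.

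Suppose the play avoids the targets. The stored values above level $j$ are again eventually constant. If $x_j$ is universal, exactly one of its literals recurs. If $x_j$ is existential, both recur. The play is inconsistent, and Player 0 wins.

**Other Connectives and More Failures.** A live edge from $d_0$ to a fresh target sink is violated by every play that avoids the targets. Adding $f-1$ such edges gives hardness for $f$ failures.

Now let $K(\beta)\ge2$. Some minimal non-tolerated set $X$ has at least two elements, since otherwise $\beta$ would be a conjunction. Use two elements of $X$ for $\psi_1$ and $\psi_2$. Give each other component in $X$ one always-violated edge as above, and leave the components outside $X$ empty. On plays that avoid the targets, the resulting assumption is equivalent to $\psi_1\vee\psi_2$. ∎
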